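# Lifted Cover Inequalities and Branch-and-Cut: A Short Proof of the Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

Gu, Nemhauser, and Savelsbergh constructed 0-1 knapsack instances with $20n$ variables, $n\geq 10$, on which branch-and-cut with variable branching and simple lifted cover inequalities (LCIs) of any order evaluates at least $2^n$ nodes. We give a short, elementary proof for the same instances. All the cuts have coefficients 0, 1, or 2, and at each shallow node an explicit point with seven fractional coordinates satisfies every valid inequality of this kind. The proof gives the bound $4^{n-1}-1$. We also extend the bound to sequential LCIs that are not simple, and to a family of instances with coefficients of size $O(n^2)$.

*Subject classifications:* Integer programming.
*Other key words:* Knapsack problem, lifting, branch-and-cut, lower bounds.

---

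Let $N$ be a finite set of items, and consider a 0-1 knapsack constraint

$$\sum_{j\in N}a_jx_j\leq b$$

with integer coefficients $0\leq a_j\leq b$. We abbreviate the left-hand side to $ax$, write $a(S)=\sum_{j\in S}a_j$, and identify sets with their incidence vectors. A set $S\subseteq N$ is *feasible* if $a(S)\leq b$ and is a *cover* otherwise. An inequality is *valid* if all feasible sets satisfy it.

If $C$ is an inclusion-minimal cover, then $\sum_{j\in C}x_j\leq |C|-1$ is valid. Introducing the other variables one at a time, each with the largest coefficient that preserves validity, produces a *simple lifted cover inequality* (simple LCI)

$$\sum_{j\in C}x_j+\sum_{j\in N\setminus C}\alpha_jx_j\leq |C|-1, \tag{1}$$

in which the $\alpha_j$ are nonnegative integers. Since (1) is again a knapsack constraint, the construction can be iterated. We refer to all the resulting inequalities as simple LCIs *of any order*. Each is valid for the original constraint.

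Jeroslow [7] and Chvátal [3] proved exponential lower bounds for branch-and-bound on knapsack problems. Gu, Nemhauser, and Savelsbergh [4, Theorem 10] proved such a bound for branch-and-cut with simple LCIs of any order, using an explicit family $KP(\delta,\xi)$. Hunsaker and Tovey [6] later showed that Chvátal's random instances also remain exponentially hard, with probability tending to one, when simple LCIs are added. Their result concerns different instances, and we know of no proof for $KP(\delta,\xi)$ other than the one in [4].

That proof is polyhedral. It shows that a certain inequality defines a facet after any $n$ variables are fixed, and that no simple LCI reduces to this inequality. Some point of the linear programming relaxation must therefore violate it. A general bound on the denominators of vertices then shows that the violation is large enough to prevent fathoming.

We keep the instances of [4] and its plan, which goes back to [7], of showing that no shallow node can be fathomed. The difference is that we write down the violating point. Checking it takes two averages and the fact that 9 divides no integer between 1 and 6. No facets or vertex estimates are needed, and no outside result is invoked.

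Section 1 contains the whole proof of the theorem of [4]. The other two sections are extensions. In Section 2, we allow LCIs that involve down-lifting, which that theorem does not cover. In Section 3, we replace the exponentially large data by data of size $O(n^2)$.

## 1. The Lower Bound for Simple LCIs

Let $n\geq 10$ and $N=\{1,\ldots,20n\}$. The first $12n$ items are *light* and have $w_j=2$. The other $8n$ are *heavy* and have $w_j=3$. The instance $KP(\delta,\xi)$ of [4] is

$$\max\{cx:\ ax\leq 6n\cdot 2^n,\ x\in\{0,1\}^N\},\qquad a_j=2^nw_j-\delta_j,\quad c_j=\theta w_j-\xi_j,$$

where $\theta=(60n\cdot 2^n)^{20n+1}$, and $\delta_j$ and $\xi_j$ are arbitrary integers with $1\leq\delta_j\leq 2^n/(6n)$ and $1\leq \xi_j\leq 2^n$.

We begin by reproving the observation [4, Proposition 7] that $\delta$ has no effect on the feasible sets.

**Proposition 1.** A set $S$ is feasible for $KP(\delta,\xi)$ if and only if $w(S)\leq 6n$.

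*Proof.* Because $w_j\geq 2$, the bounds on $\delta_j$ give

$$\Bigl(1-\frac1{12n}\Bigr)w_j\leq \frac{a_j}{2^n}\leq w_j. \tag{2}$$

Hence $w(S)\leq 6n$ implies $a(S)/2^n\leq 6n$, and $w(S)\geq 6n+1$ implies $a(S)/2^n\geq 6n+1-\frac{6n+1}{12n}>6n$. ■

The next proposition uses the exchange argument behind Balas's [1] bounds on lifting coefficients. What matters here is that the resulting bound survives iteration.

**Proposition 2.** Every simple LCI of any order for $KP(\delta,\xi)$ has all its left-hand side coefficients in $\{0,1,2\}$.

*Proof.* Call a constraint *balanced* if none of its coefficients exceeds twice its smallest positive coefficient. The original constraint is balanced by (2), and so is any constraint with coefficients in $\{0,1,2\}$. By induction, it suffices to show that $\alpha_j\leq2$ whenever (1) is derived from a balanced constraint.

If $|C|\leq 3$, apply (1) to the feasible set $\{j\}$. Otherwise, delete one item from $C$ and replace two more by $j$. Since $C$ is a minimal cover, the deletion makes the set satisfy the balanced constraint. Minimality also implies that all items of $C$ have positive coefficients, so the replacement does not increase the left-hand side of that constraint. Applying (1) to the new set gives $|C|-3+\alpha_j\leq |C|-1$. ■

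Now we construct a point that no such inequality cuts off. Let $Z$, $L$, and $H$ be disjoint sets such that $w(Z)=6n-6$, $L$ consists of four light items, and $H$ consists of three heavy items. For $0<\epsilon\leq 1/144$, define

$$x_j^*=\begin{cases}1, & j\in Z,\\ 3/8, & j\in L,\\ 1/3+\epsilon, & j\in H,\\ 0, & \text{otherwise.}\end{cases} \tag{3}$$

Then $wx^*=6n+9\epsilon$.

**Proposition 3.** The point $x^*$ satisfies every inequality $\pi x\leq\pi_0$ with $\pi\in\{0,1,2\}^N$ that is valid for $KP(\delta,\xi)$.

*Proof.* Put $u=\frac34\pi(L)$, $v=\frac23\pi(H)$, and $r=\pi_0-\pi(Z)$. We have to show that

$$\frac{u+v}{2}+\epsilon\,\pi(H)\leq r.$$

By Proposition 1, adding to $Z$ any three items of $L$, or any two items of $H$, gives a feasible set. Averaging over each kind of choice gives $u\leq r$ and $v\leq r$. This settles the case $\pi(H)=0$.

Otherwise $1\leq\pi(H)\leq 6$, so the integer $12(u-v)=9\pi(L)-8\pi(H)$ is not divisible by 9. Thus $|u-v|\geq 1/12$, and $(u+v)/2\leq r-1/24$. Finally, $\epsilon\,\pi(H)\leq 6/144=1/24$. ■

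By a *branch-and-cut algorithm* we mean the following. The linear program (LP) at a node consists of the knapsack constraint, the bounds $0\leq x_j\leq 1$, the fixings made by branching, and any number of valid inequalities, called cuts. A node may be fathomed only if

1. its LP is infeasible,
2. its LP has an integral optimal solution, or
3. its LP value, rounded down, is at most the value of a known feasible solution.

A node that is not fathomed is split into two children by fixing a free variable to 0 and to 1. The rules for choosing nodes, variables, and cuts are arbitrary, and feasible solutions may come from any heuristic. The algorithm of [4] has this form, with simple LCIs of any order as its cuts.

**Theorem 4.** For every $n\geq10$ and every $(\delta,\xi)$, a branch-and-cut algorithm whose cuts have left-hand side coefficients in $\{0,1,2\}$ evaluates at least $4^{n-1}-1\geq 2^n$ nodes to solve $KP(\delta,\xi)$. In particular, this holds when the cuts are simple LCIs of any order.

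*Proof.* Consider a node of depth at most $2n-3$, and let $I_1$ be the set of items fixed to 1. Then $w(I_1)\leq 6n-9$, and at least $10n$ light and $6n$ heavy items are free. Extend $I_1$ to a set $Z$ with $w(Z)=6n-6$ by adding one free heavy item if $w(I_1)$ is odd, and then fewer than $3n$ free light items. Choose $L$ and $H$ among the remaining free items, and define $x^*$ by (3) with $\epsilon=2^{-n}$.

The point $x^*$ respects the fixings, and it satisfies all cuts by Proposition 3. Since $\delta x^*\geq\sum_jx_j^*\geq wx^*/3\geq 2n$, it also satisfies the knapsack constraint:

$$ax^*=6n\cdot2^n+9-\delta x^*<6n\cdot 2^n.$$

Since $\theta\geq 3n\cdot4^n$, its value is

$$cx^*\geq 6n\theta+9\theta\cdot 2^{-n}-20n\cdot 2^n\geq 6n\theta+1.$$

By Proposition 1, every feasible 0-1 solution has value at most $6n\theta$. So none of the three fathoming rules applies, and the node is split. The algorithm therefore evaluates all $2^{2n-2}-1$ nodes of a complete binary tree of depth $2n-3$. The last assertion follows from Proposition 2. ■

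## 2. LCIs That Are Not Simple

A general sequential LCI starts from a cover $C$ partitioned into $C_1$ and $C_2$, where $|C_1|\geq2$ and $C\setminus\{i\}$ is feasible for each $i\in C_1$. The last condition holds, in particular, if $C$ is minimal. The variables in $C_2$ are fixed to 1 and those outside $C$ to 0. They are then brought into $\sum_{j\in C_1}x_j\leq|C_1|-1$ one at a time.

To describe a step, let $M$ be the set of items already in the inequality, with coefficients $\pi_i$, and put

$$r=b-a(C_2\setminus M),\qquad f(u)=\max\{\pi(S):S\subseteq M,\ a(S)\leq u\}\quad\text{for }u\geq0.$$

The current right-hand side is $f(r)$, and the next item $j$ receives the nonnegative integer coefficient

$$\pi_j=\begin{cases}f(r)-f(r-a_j), & j\notin C\quad\text{(up-lifting, which requires }a_j\leq r),\\ f(r+a_j)-f(r), & j\in C_2\quad\text{(down-lifting).}\end{cases} \tag{4}$$

The result is a valid inequality $\pi x\leq\pi_0$ with $\pi_0=|C_1|-1+\pi(C_2)$. As before, iterating the construction gives LCIs of any order.

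For arbitrary constraints, these coefficients can be exponentially large and are NP-hard to compute; see Chen and Dai [2]. Constraints with few distinct coefficients are better behaved. Weismantel [8] described the knapsack polytope completely when there are two, and Hojny and Roy [5] separate simple LCIs in polynomial time when their number is bounded. We need only the following fact, which we prove directly.

**Proposition 5.** If all positive coefficients of a knapsack constraint lie in $\{s,t\}$, where $s<t\leq2s$, then every sequential LCI derived from it has left-hand side coefficients in $\{0,1,2\}$.

*Proof.* Items with $a_j=0$ receive $\pi_j=0$ and can be ignored. Call an item light if $a_j=s$ and heavy if $a_j=t$. Call a feasible set $T$ *tight* if $\pi(T)=\pi_0$. Validity gives the following exchange rule:

$$T\text{ tight},\quad j\notin T,\quad R\subseteq T,\quad (T\setminus R)\cup\{j\}\text{ feasible}\quad\Longrightarrow\quad\pi_j\leq\pi(R). \tag{5}$$

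The sets $C\setminus\{i\}$ for $i\in C_1$ are tight. Because $\pi_0=f(r)+\pi(C_2\setminus M)$ at every step, lifting $j$ also supplies a tight set $T_j$. If $j\notin C$, it consists of $j$, the set $C_2\setminus M$, and a set attaining $f(r-a_j)$. If $j\in C_2$, it consists of $C_2\setminus(M\cup\{j\})$ and a set attaining $f(r+a_j)$.

Items of $C_1$ have coefficient 1. The others fall into three cases.

*Case 1: $j\notin C$ is light.* Take distinct $i,i'\in C_1$. Rule (5) with $T=C\setminus\{i\}$ and $R=\{i'\}$ gives $\pi_j\leq1$.

*Case 2: $j\notin C$ is heavy.* If $C_1$ contains a heavy item, call it $h$, so that $\pi_h=1$. Otherwise, let $h$ be the first heavy item lifted. As long as $M$ consists of light items with coefficients at most 1, deleting up to $k$ items shows that $f(u+ks)\leq f(u)+k$. By (4) and induction, all items lifted before $h$ receive coefficients at most 1, and then $t\leq 2s$ gives $\pi_h\leq2$.

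If $j\neq h$, some tight set contains $h$ but not $j$. Take $C\setminus\{i\}$ with $i\in C_1\setminus\{h\}$ if $h\in C$, and $T_h$ otherwise. Rule (5) gives $\pi_j\leq\pi_h\leq2$.

*Case 3: $j\in C_2$.* If possible, let $R$ consist of one heavy item or two light items of $T_j\setminus C_2$. Then $a(R)\geq a_j$, so $(T_j\setminus R)\cup\{j\}$ is feasible. If this is not possible, let $R=T_j\setminus C_2$, which is empty or a single light item. Then $(T_j\setminus R)\cup\{j\}\subseteq C_2$ is again feasible. Rule (5) and the first two cases give $\pi_j\leq\pi(R)\leq2$. ■

**Theorem 6.** For every $n\geq 10$ and every $(\delta,\xi)$, a branch-and-cut algorithm whose cuts are sequential LCIs of any order, simple or not, evaluates at least $4^{n-1}-1$ nodes to solve $KP(\delta,\xi)$.

*Proof.* The covers of a constraint and the maxima in (4) depend only on its feasible sets. By Proposition 1, the original constraint therefore has the same LCIs as $wx\leq6n$. Apply Proposition 5 with $(s,t)=(2,3)$ to these, and with $(s,t)=(1,2)$ at each later iteration. All cuts have coefficients in $\{0,1,2\}$, so Theorem 4 applies. ■

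## 3. Instances with Small Coefficients

In [4], the large value of $\theta$ compensates for the very small violation guaranteed by the vertex estimate. Proposition 3 allows a constant $\epsilon$, so much smaller data suffice. With $N$ and $w$ as in Section 1, consider

$$\max\Bigl\{\sum_{j\in N}(64n\,w_j-1)x_j:\ \sum_{j\in N}(6n\,w_j-1)x_j\leq36n^2,\ x\in\{0,1\}^N\Bigr\}. \tag{6}$$

**Theorem 7.** For $n\geq10$, the conclusions of Theorems 4 and 6 also hold for (6).

*Proof.* Inequality (2) holds for the new constraint with $6n$ in place of $2^n$. Hence the feasible sets are again those with $w(S)\leq 6n$, and the valid inequalities and LCIs are unchanged. Every feasible set has value at most $384n^2$.

At a node of depth at most $2n-3$, construct $x^*$ as in the proof of Theorem 4, but with $\epsilon=1/144$. It respects the fixings and satisfies all cuts. Moreover, $wx^*=6n+1/16$, so $2n\leq\sum_jx_j^*\leq3n+1$. The left-hand side of the knapsack constraint at $x^*$ is thus at most $36n^2+3n/8-2n<36n^2$, and the value of $x^*$ is at least $384n^2+4n-(3n+1)\geq384n^2+1$. The node cannot be fathomed, and the count is as before. ■

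The input length of (6) is $\ell=\Theta(n\log n)$, so the number of nodes is $2^{\Omega(\ell/\log\ell)}$. The corresponding bound in [4] is $2^{\Omega(\ell^{1/3})}$.
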